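# The LM Rate of Large Constellations: A Continuum Limit and Its Connection to Torsional Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LM rate and the generalized mutual information (GMI) are the two standard achievable rates of mismatched decoding. For QAM inputs on a distorted Gaussian channel they are evaluated numerically, which does not reveal where the gap between them comes from. We determine both rates, up to a vanishing additive error, for shaped lattice constellations under nearest neighbor decoding. The lattice spacing, the noise and the distortion tend to zero, possibly at different speeds. In the limit, the GMI pays for the whole distortion field, whereas the LM rate pays only for this field modulo gradients. For a phase offset on a dense constellation, the GMI is governed by the polar moment of the shaping region and the LM rate by its torsional rigidity. When the offset dominates the noise, the gap for square QAM therefore tends to 0.2456 bit, and the disk is the best region for the GMI but the worst simply connected region for the LM rate. For $M$ points and offsets of order $M^{-1/2}$, we locate the sharp threshold at which the LM rate starts to fall below $\log M$. It is a Cheeger constant.

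## I. Introduction

Channel capacity is defined for a receiver that can be adapted to the channel law. Hardware impairments and estimation errors often leave the receiver with a fixed, inaccurate metric, and the relevant limit is then the mismatch capacity [1], [2]. Two lower bounds on it are in common use. The GMI [3] is attained by i.i.d. codebooks, and the larger LM rate [4], [5] by constant-composition codebooks.

Closed forms for these rates are available in several models with Gaussian inputs [2], [5], [6]. Worst-case expansions are known for channels that are close to the metric in relative entropy [7]. For a practical constellation, however, the LM rate is an optimization with one variable per point. Wu et al. [8], extending [9], solve it as an entropic optimal transport (OT) problem, and Chen et al. [10] also optimize the input. The experiments in [8] cover QPSK to 256-QAM under rotation and scaling. They show the LM rate above the GMI, by a margin that widens at high signal-to-noise ratio (SNR).

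In this work, we ask what those curves converge to as the constellation grows, and which part of the mismatch the LM rate recovers. Theorem 1 gives the answer for arbitrary continuous distortion fields in any dimension: the LM rate behaves like the GMI after the best gradient field has been subtracted from the distortion.

The answer is explicit for a phase offset $\theta$ and $M$ equiprobable lattice points filling a planar region $\Omega$. If $\theta\to0$, $\mathrm{SNR}\to\infty$ and $M(\theta^2+1/\mathrm{SNR})\to\infty$, then

$$
\begin{aligned}
I_{\rm GMI}&=-\log\Big[\pi e\Big(\frac{\mu(\Omega)}{\rm SNR}+\theta^2\mu(\Omega)\Big)\Big]+o(1),\\
I_{\rm LM}&=-\log\Big[\pi e\Big(\frac{\mu(\Omega)}{\rm SNR}+\theta^2\tau(\Omega)\Big)\Big]+o(1).
\end{aligned}\tag{1}
$$

Here $\mu$ is the normalized polar moment and $\tau$ is the normalized torsional rigidity of an elastic bar with cross-section $\Omega$. The role of the OT dual potential is played by Saint-Venant's warping function. At $\theta=0$, (1) reduces to the classical shaping loss [11].

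The closest mathematical results are the small-regularization expansions of entropic OT [12]–[14] and the fact that quadratic OT linearizes to the Helmholtz decomposition [15], [16]. Combined formally, they suggest our formula for dense constellations. Those expansions, however, concern fixed marginals with densities. Here both marginals vary, the input is discrete, and its spacing may be as large as both the displacement and the regularization length. The main difficulty is to build nearly optimal couplings that preserve the input law exactly. We do so by correcting a lattice flow, in the spirit of discrete homogenization [17], and by adapting the block approximation of [18].

Section II collects the background. Section III rewrites the LM rate in local coordinates, and Section IV introduces the limiting problem. Section V proves convergence and treats two explicit regimes. Section VI applies the results to the channel of [8], and Section VII concludes.

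## II. Preliminary

### A. Notations

Logarithms are natural. The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_i$, and $[t]_+=\max\{t,0\}$. Entropy and differential entropy are $H(\cdot)$ and $h(\cdot)$. The vector $G$ is standard Gaussian in $\mathbb R^d$ and independent of the input. In the plane, $J(x_1,x_2)=(x_2,-x_1)$. Positive constants $c,C$ may change between occurrences.

### B. LM Rate

Let $X$ have law $P$ on a finite subset of $\mathbb R^d$, let $Y$ be the channel output, and take the metric $\|y-x\|^2$. The LM rate is the least value of $I(X';Y)$ over couplings with $X'\sim P$ and $\mathbb E\|Y-X'\|^2\le\mathbb E\|Y-X\|^2$. We work throughout with its dual form [2], [19],

$$
I_{\rm LM}=\sup_{\lambda>0,\;a(\cdot)}\mathbb E\log\frac{e^{-\lambda\|Y-X\|^2+a(X)}}{\sum_{x'}P(x')e^{-\lambda\|Y-x'\|^2+a(x')}}.\tag{2}
$$

Fixing $a=0$ gives $I_{\rm GMI}$. Both rates are at most $H(X)$.

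### C. Helmholtz Decomposition and Torsional Rigidity

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $\mathcal V$ be the space of smooth divergence-free fields with compact support in $\Omega$. The Helmholtz decomposition [20, Ch. I, Thm. 1.4] is the orthogonal sum

$$
L^2(\Omega;\mathbb R^d)=\overline{\mathcal V}\oplus\{\nabla w:w\in H^1(\Omega)\}.\tag{3}
$$

For $d=2$, define the scale-invariant quantities

$$
\mu(\Omega)=\frac1{|\Omega|^2}\int_\Omega\|x\|^2dx,\qquad
\tau(\Omega)=\frac1{|\Omega|^2}\min_{w\in H^1(\Omega)}\int_\Omega\|Jx-\nabla w\|^2dx .
$$

The minimum is the torsional rigidity, and the minimizer is the warping function [21]. Clearly $0<\tau\le\mu$. A centered disk has $\mu=\tau=1/(2\pi)$ and minimizes $\mu$. Saint-Venant's inequality, proved by Pólya [22], states that $\tau\le1/(2\pi)$ for simply connected $\Omega$. A centered square has $\mu=1/6$ and [21]

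$$
\tau_\square=\frac13-\frac{64}{\pi^5}\sum_{k=1,3,5,\dots}\frac{\tanh(k\pi/2)}{k^5}\approx0.140577.\tag{4}
$$

## III. The LM Rate in Local Coordinates

We consider a sequence of inputs and channels indexed by $n$.

**Assumption 1.** The domain $\Omega\subset\mathbb R^d$ is bounded and Lipschitz, and $\rho$ is a probability density that is positive and continuous on $\overline\Omega$. The constellation $\mathcal X_n$ is the intersection of $\Omega$ with a translate of $\Delta_n\mathbb Z^d$. The input law is $P_n(x)\propto\rho(x)$.

**Assumption 2.** The channel is

$$
Y=\nabla\Phi(X)+\varepsilon_n\big(v_n(X)+\sigma_nG\big),
$$

where $\Phi\in C^2(\mathbb R^d)$ has Hessian $B(x)$ with $cI\preceq B(x)\preceq CI$. As $n\to\infty$,

$$
\varepsilon_n\to0,\qquad \sigma_n\to\sigma\ge0,\qquad \delta_n\triangleq\Delta_n/\varepsilon_n\to\delta\in[0,\infty),
$$

and $v_n$ converges uniformly on $\overline\Omega$ to a continuous field $v$.

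Assumption 1 covers square, cross and circular QAM, with or without probabilistic shaping. In Assumption 2, the basic case is $\Phi(x)=\|x\|^2/2$, where the whole distortion is small. A general $\Phi$ adds a distortion that does not vanish, such as a fixed gain imbalance. The decoder knows neither $\Phi$ nor $v_n$.

Write $x'=x+\varepsilon_n\xi$ and $y=\nabla\Phi(x)+\varepsilon_nb$. Taylor's formula gives

$$
\|y-x\|^2-\|y-x'\|^2=\varepsilon_n^2\big[2\xi\cdot b-Q_n(x,\xi)\big]+U(x')-U(x),
$$

where $U(x)=2\Phi(x)-\|x\|^2$ and

$$
Q_n(x,\xi)=2\int_0^1(1-t)\,\xi^\top B(x+t\varepsilon_n\xi)\,\xi\,dt .
$$

For $s>0$ and $\alpha:\mathcal X_n\to\mathbb R$, define

$$
g_n(s,\alpha)=\mathbb E\log\Big[\delta_n^d\sum_{\xi:\,X+\varepsilon_n\xi\in\mathcal X_n}
e^{s[2\xi\cdot(v_n(X)+\sigma_nG)-Q_n(X,\xi)]+\alpha(X+\varepsilon_n\xi)-\alpha(X)}\Big],\tag{5}
$$

and put $g_n(s)=\inf_\alpha g_n(s,\alpha)$. The function (5) is jointly convex, and the term $\xi=0$ bounds it below by $d\log\delta_n$. Hence $g_n(s)$ is finite and convex.

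Substitute $\lambda=s/\varepsilon_n^2$ and $\alpha=a+\log P_n+\lambda U$ in (2). Since $H(X)=h(\rho)-d\log\Delta_n+o(1)$ by Riemann summation, we obtain

$$
I_{\rm LM}=h(\rho)-d\log\varepsilon_n-\inf_{s>0}g_n(s)+o(1).\tag{6}
$$

If $\Phi(x)=\|x\|^2/2$, then $U=0$, and (6) holds for $I_{\rm GMI}$ with $g_n(s,\log\rho)$ in place of $g_n(s)$.

## IV. The Continuum Problem

### A. Formulation

For $\delta>0$, let $m_\delta$ put mass $\delta^d$ on each point of $\delta\mathbb Z^d$, and let $m_0$ be Lebesgue measure. Define

$$
F_\delta(x,s,b)=\mathbb E\log\int e^{s[2\xi\cdot(b+\sigma G)-\xi^\top B(x)\xi]}\,m_\delta(d\xi).\tag{7}
$$

Normalizing the integrand gives a conditional law of $\xi$ given $G$, which we call the *Gibbs law*. The continuum problem is

$$
g(s,w)=\int_\Omega F_\delta(x,s,v-\nabla w)\,\rho\,dx,\qquad g(s)=\inf_{w\in H^1(\Omega)}g(s,w).\tag{8}
$$

**Lemma 1.** *The function $F_\delta$ has the following properties.*

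*(a)* $F_0(x,s,b)=s\,(b^\top B^{-1}b+\sigma^2\operatorname{tr}B^{-1})+\frac d2\log\frac\pi s-\frac12\log\det B$, *where* $B=B(x)$.

*(b)* $\sup_{x,b}|F_\delta-F_0|\to0$ *as* $s\delta^2\to0$.

*(c) For fixed $s$, we have $|F_\delta-F_0|\le C$, and the Gibbs law satisfies $\mathbb E\|\xi\|^2\le C(1+\|b\|^2)$. Both bounds are uniform in $x$, $b$ and bounded $\delta$.*

*(d) For fixed $s$ and $\delta$, we have $\nabla_bF_\delta=2s\,\mathbb E\xi$ and $cI\preceq\nabla_b^2F_\delta\preceq CI$.*

The proof is in Appendix A.

### B. Dual Form

For $u\in\mathbb R^d$ and $j\in L^2(\Omega;\mathbb R^d)$, set

$$
S_\delta(x,s,u)=\min_b\,[F_\delta(x,s,b)-2s\,u\cdot b],\qquad
A_\delta(s,j)=\int_\Omega\big[\rho\,S_\delta(x,s,j/\rho)+2s\,j\cdot v\big]dx .
$$

By Lemma 1(d), the minimizer $b(x,u)$ is unique and continuous. Its Gibbs law has mean $\mathbb E\xi=u$.

**Lemma 2.** *For every $s>0$, we have $g(s)=\sup_{j\in\mathcal V}A_\delta(s,j)$.*

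The proof is in Appendix B. The field $j$ describes the mean flow from transmitted symbols to competing symbols. It is divergence-free because all codewords have the same composition.

## V. Convergence to the Continuum Problem

### A. Analysis of the Convergence

**Theorem 1.** *Under Assumptions 1 and 2,*

$$
\liminf_{n\to\infty}\,(I_{\rm LM}+d\log\varepsilon_n)\ge h(\rho)-\inf_{s>0}g(s).\tag{9}
$$

*Suppose that $g(s)\to\infty$ as $s\to\infty$, which is always the case when $\sigma>0$. Then*

$$
I_{\rm LM}=h(\rho)-d\log\varepsilon_n-\inf_{s>0}g(s)+o(1).\tag{10}
$$

*If $\Phi(x)=\|x\|^2/2$, the same statements hold for $I_{\rm GMI}$ with $g(s,0)$ in place of $g(s)$.*

The proof uses three lemmas. Lemma 3 turns a continuum potential into a discrete one. Lemma 4 turns a divergence-free drift into an exactly stationary Markov chain. Lemma 5 uses this chain to control all discrete potentials at once.

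**Lemma 3.** *For every $s>0$, we have $\limsup_n g_n(s)\le g(s)$ and $\lim_n g_n(s,\log\rho)=g(s,0)$.*

The proof is in Appendix C.

**Lemma 4.** *Let $\Delta_n'\to0$. Let $\hat P_n$ be laws on translates of $\Delta'_n\mathbb Z^d$ such that $\hat P_n(x)/(\Delta_n')^d-\rho(x)\to0$ uniformly on compact subsets of $\Omega$. Let $p_k\in C_c(\Omega)$, $k\in\mathbb Z^d\setminus\{0\}$, be nonnegative functions, only finitely many of them nonzero, with*

$$
\sup_x\sum_kp_k(x)<1,\qquad \rho\sum_kk\,p_k\in\mathcal V .
$$

*Consider the chain that jumps from $x$ to $x+\Delta_n'k$ with probability $p_k(x)$ and otherwise stays at $x$. For large $n$, its nearest neighbor jump probabilities can be increased so that it preserves $\hat P_n$ exactly. The increments tend to zero uniformly and vanish outside a fixed compact subset of $\Omega$.*

The proof is in Appendix D.

**Lemma 5.** *For every $s>0$ and $j\in\mathcal V$, we have $\liminf_ng_n(s)\ge A_\delta(s,j)$.*

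The proof is in Appendix E.

*Proof of Theorem 1:* Lemmas 2, 3 and 5 give $g_n(s)\to g(s)$ for each $s>0$. Together with (6), this proves (9).

By Lemma 1(a,b), $g(s)\to\infty$ as $s\to0$. If the same holds as $s\to\infty$, choose $s_-<1<s_+$ with $g(s_\pm)>g(1)$. These inequalities also hold for $g_n$ when $n$ is large, so by convexity its infimum is attained in $[s_-,s_+]$. Pointwise convergence of finite convex functions on $(0,\infty)$ is uniform on compact intervals. Thus $\inf g_n\to\inf g$, which proves (10). The same argument applies to $g_n(s,\log\rho)$ and gives the claims for the GMI.

It remains to check the growth condition when $\sigma>0$. For $\delta=0$, it follows from Lemma 1(a). For $\delta>0$, keeping only $\xi\in\{0,\pm\delta e_1\}$ in (7) gives

$$
F_\delta(x,s,b)\ge d\log\delta+s\,\mathbb E\big[2\delta|b_1+\sigma G_1|-C\delta^2\big]_+ .
$$

The expectation is convex and even in $b_1$, and it is positive at $b_1=0$. Hence $g(s,0)\ge g(s)\ge d\log\delta+cs$. ∎

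**Remark 1.** When $\Phi(x)=\|x\|^2/2$, the quantity $g(s,w)$ is the GMI functional of the distortion $v-\nabla w$. In the limit, constant-composition coding is therefore worth exactly as much as an equalizer that can subtract any gradient field. For example, small gain imbalances and small AM/AM amplifier distortions $v(x)=f(\|x\|)x$ are gradients, so they cost the LM rate nothing.

### B. Dense Constellations

When the spacing is negligible, the limit can be evaluated by one orthogonal projection.

**Theorem 2.** *Let $\delta=0$, and suppose that*

$$
D\triangleq\sigma^2\!\int_\Omega\rho\operatorname{tr}B^{-1}dx+\min_w\int_\Omega\rho\,(v-\nabla w)^\top B^{-1}(v-\nabla w)\,dx>0 .
$$

*Then*

$$
I_{\rm LM}=h(\rho)+\frac12\int_\Omega\rho\log\det B\,dx-\frac d2\log\frac{2\pi e\,\varepsilon_n^2D}{d}+o(1).
$$

*If $\Phi(x)=\|x\|^2/2$, the same formula holds for $I_{\rm GMI}$ with $D$ replaced by $d\sigma^2+\int\rho\|v\|^2$.*

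*Proof:* Lemma 1(a) gives

$$
g(s)=sD+\frac d2\log\frac\pi s-\frac12\int_\Omega\rho\log\det B\,dx .
$$

This tends to infinity with $s$ and is minimized at $s=d/(2D)$. Apply Theorem 1, and repeat the calculation with $w=0$. ∎

### C. The Threshold for Full Rate

When the distortion is comparable to the spacing and the noise is negligible, a different measure of $v$ modulo gradients appears. For $d\ge2$, define

$$
\|v\|_*=\sup_{0\ne j\in\mathcal V}\frac{\int_\Omega j\cdot v\,dx}{\int_\Omega\|j\|_1\,dx}.
$$

**Theorem 3.** *Let $d\ge2$, $\Phi(x)=\|x\|^2/2$, $\delta=1$ and $\sigma=0$. Then $H(X)-I_{\rm LM}$ tends to zero if $\|v\|_*<1/2$, and to a positive limit if $\|v\|_*>1/2$. The same holds for the GMI with $\max_{x\in\overline\Omega}\|v(x)\|_\infty$ in place of $\|v\|_*$.*

*Proof:* Here $H(X)=h(\rho)-d\log\varepsilon_n+o(1)$.

Suppose that $\|v\|_*<1/2$. By the Hahn–Banach theorem, there is a field $b$ with $\|b(x)\|_\infty\le\|v\|_*$ almost everywhere and $\int j\cdot(v-b)=0$ for all $j\in\mathcal V$. By (3), $b=v-\nabla w$ for some $w\in H^1(\Omega)$. Since $\|k\|_1\le\|k\|^2$ on $\mathbb Z^d$,

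$$
g(s)\le\log\sum_{k\in\mathbb Z^d}e^{-s(1-2\|v\|_*)\|k\|^2}\longrightarrow0\qquad(s\to\infty).
$$

The claim follows from (9) and $I_{\rm LM}\le H(X)$.

Suppose that $\|v\|_*>1/2$. Choose $j\in\mathcal V$ with $2\int j\cdot v>\int\|j\|_1$, scaled so that $u=j/\rho$ satisfies $\|u\|_1\le1/2$ everywhere. Let $\pi_x$ put mass $|u_i(x)|$ on $\operatorname{sign}(u_i(x))e_i$ for each $i$, and the remaining mass on $0$. The Gibbs inequality

$$
\log\sum_ke^{f_k}\ge H(\pi)+\sum_k\pi_kf_k\tag{11}
$$

and the identity $\int j\cdot\nabla w=0$ give

$$
g(s)\ge\int\rho H(\pi_x)\,dx+s\int\big(2j\cdot v-\|j\|_1\big)dx .
$$

Both integrals are positive, so (10) applies and $\inf g>0$.

For the GMI, the first argument applies with $b=v$. The second is replaced by the bound $g(s,0)\ge\int\rho\log\big(1+e^{s(2\|v(x)\|_\infty-1)}\big)dx$. ∎

## VI. Application to Rotation and Scaling

The channel studied in [8] is $Y=\mathbf HX+\sigma_ZG$ in $\mathbb R^2$, with

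$$
\mathbf H=\begin{pmatrix}1&0\\0&\eta\end{pmatrix}\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad \mathrm{SNR}=\frac{\mathbb E\|X\|^2}{2\sigma_Z^2}.
$$

In this section the input is uniform on the $M$ lattice points in $\Omega$, so that $M\Delta_n^2\to|\Omega|$. Square QAM corresponds to $\Omega=(-\frac12,\frac12)^2$.

### A. Rates and Shaping

**Corollary 1.** *Let $\theta\to0$, $\mathrm{SNR}\to\infty$ and $M(\theta^2+1/\mathrm{SNR})\to\infty$.*

*(a) Fix $\eta>0$, and put $\kappa=(1+\eta)/(2\sqrt\eta)$ and $\Omega_\eta=\operatorname{diag}(1,\sqrt\eta)\,\Omega$. Then*

$$
I_{\rm LM}=-\log\Big[\pi e\Big(\frac{\kappa\,\mu(\Omega)}{\eta\,\rm SNR}+\kappa^2\theta^2\tau(\Omega_\eta)\Big)\Big]+o(1).
$$

*For $\eta=1$, both formulas in (1) hold.*

*(b) For square QAM with $|1-\eta|=O(|\theta|+\mathrm{SNR}^{-1/2})$,*

$$
I_{\rm LM}-I_{\rm GMI}=\log\frac{\mathrm{SNR}^{-1}+\theta^2+(1-\eta)^2/2}{\mathrm{SNR}^{-1}+6\tau_\square\theta^2}+o(1).\tag{12}
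$$

*Proof:* Take $\varepsilon_n^2=\theta^2+1/\mathrm{SNR}$, so that $\delta=0$. It suffices to treat subsequences along which $\theta/\varepsilon_n\to t$ and $\sigma_Z/\varepsilon_n\to\sigma$. These two limits cannot both vanish.

For (a), take $B=\operatorname{diag}(1,\eta)$ and $\Phi(x)=x^\top Bx/2$. Then $v=tBJx$. In the coordinates $z=B^{1/2}x$, we have $B^{-1/2}\nabla_x=\nabla_z$ and

$$
B^{-1/2}v=t\,(z_2/\sqrt\eta,\,-\sqrt\eta\,z_1).
$$

This field differs from $t\kappa Jz$ by a gradient. Hence

$$
D=\sigma^2(1+1/\eta)+t^2\kappa^2\sqrt\eta\,|\Omega|\,\tau(\Omega_\eta)>0 .
$$

Now apply Theorem 2 and use $2\sigma_Z^2=(1+o(1))\mu(\Omega)|\Omega|/\mathrm{SNR}$.

For (b), take $B=I$ and pass to a further subsequence with $(1-\eta)/\varepsilon_n\to t'$. Then $v=tJx-t'x_2e_2$. The second term is a gradient, and $\int_\Omega\|v\|^2=(t^2+t'^2/2)/6$. Apply Theorem 2 again. ∎

The expression in (12) increases with the SNR, in qualitative agreement with the experiments of [8]. For a pure phase offset with $\theta^2\mathrm{SNR}\to\infty$, the gap tends to

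$$
\log_2\frac1{6\tau_\square}\approx0.2456\ \text{bit}.
$$

Formula (1) also changes the usual ranking of shaping regions.

**Corollary 2.** *Let $\eta=1$ and $\theta^2\mathrm{SNR}\to\beta\in[0,\infty]$ in Corollary 1. Compare regions by the limit of the difference of their rates.*

*(a) The centered disk maximizes the GMI for every $\beta$.*

*(b) For $\beta=\infty$, the disk minimizes the LM rate among simply connected regions.*

*(c) The centered square has a larger LM rate than the centered disk exactly when*

$$
\beta>\frac{1/6-1/(2\pi)}{1/(2\pi)-\tau_\square}\approx0.404 .
$$

*(d) For every $\beta>0$, some convex region has a larger LM rate than the centered disk.*

*Proof:* By (1), the GMI ranks regions by $\mu$. The LM rate ranks them by $\mu+\beta\tau$, or by $\tau$ if $\beta=\infty$. Smaller values are better, so (a)–(c) follow from Section II-C. By (c), it suffices to prove (d) for finite $\beta$.

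Cut from the unit disk the cap below the horizontal chord $x_2=-\sqrt{1-t^2}$, and call the remaining region $K_t$. The cap has area $a=O(t^3)$, and $1-\|x\|^2\le t^2$ on it. Therefore

$$
\mu(K_t)=\frac{\pi/2-a+O(t^5)}{(\pi-a)^2}=\frac1{2\pi}+O(t^5).
$$

Fix $W\in C_c^\infty(\mathbb R^2)$ with $W(y_1,0)=y_1$ for $|y_1|\le1$. Put $w(x)=W((x-x_0)/t)$, where $x_0$ is the midpoint of the chord. The field $Jx$ is divergence-free and tangent to the circular arc, so

$$
\int_{K_t}Jx\cdot\nabla w\,dx=\int_{-t}^t\frac{x_1^2}{t}\,dx_1=\frac{2t^2}3,\qquad \int_{K_t}\|\nabla w\|^2dx\le C .
$$

Using the best multiple of $w$ in the definition of $\tau$ gives $\tau(K_t)\le\mu(K_t)-ct^4$. Hence

$$
\mu(K_t)+\beta\tau(K_t)\le\frac{1+\beta}{2\pi}-c\beta t^4+O(t^5),
$$

which is below the value for the disk when $t$ is small. ∎

### B. Mismatch on the Scale of the Lattice

For a simply connected region, define

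$$
\mathrm{Ch}(\Omega)=\inf_{\psi\in C_c^\infty(\Omega),\ \int\psi>0}\frac{\int\|\nabla\psi\|_1}{\int\psi},\qquad
t_{\rm LM}=\frac{\mathrm{Ch}(\Omega)\sqrt{|\Omega|}}4,\qquad
t_{\rm GMI}=\frac{\sqrt{|\Omega|}}{2\max_{\overline\Omega}\|x\|_\infty}.
$$

The first quantity is the Cheeger constant of $\Omega$ for the $\ell^1$ perimeter.

**Corollary 3.** *Let $\Omega$ be simply connected, $\eta=1$, $M\to\infty$, $\mathrm{SNR}/M\to\infty$ and $\theta\sqrt M\to t\ge0$. Then $\log M-I_{\rm LM}$ tends to zero for $t<t_{\rm LM}$ and to a positive limit for $t>t_{\rm LM}$. The same holds for the GMI with threshold $t_{\rm GMI}$. Moreover,*

$$
t_{\rm GMI}\le1\le t_{\rm LM},
$$

*with equality throughout for square QAM.*

*Proof:* Take $\varepsilon_n=\Delta_n$, so that $v=tJx/\sqrt{|\Omega|}$. By simple connectivity, $\mathcal V=\{J\nabla\psi:\psi\in C_c^\infty(\Omega)\}$. Since $\int J\nabla\psi\cdot Jx=-2\int\psi$, we get $\|v\|_*=t/(2t_{\rm LM})$. Also, $\max\|v\|_\infty=t/(2t_{\rm GMI})$. Theorem 3 now gives both thresholds.

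The bound $t_{\rm GMI}\le1$ holds because $\Omega$ lies in a square of side $2\max\|x\|_\infty$. Next, $|\psi(x)|$ is at most half the variation of $\psi$ along either coordinate line through $x$. Multiplying these two bounds and integrating gives

$$
\int\psi^2\le\frac14\int|\partial_1\psi|\int|\partial_2\psi|\le\frac1{16}\Big(\int\|\nabla\psi\|_1\Big)^2 .
$$

The Cauchy–Schwarz inequality then yields $t_{\rm LM}\ge1$. For the unit square, letting $\psi$ approximate its indicator gives $\mathrm{Ch}\le4$. ∎

On this scale the square plays the role that the disk played in Corollary 2: it is the best region for the GMI and the worst for the LM rate. Although its two thresholds coincide, its two rates differ as soon as the noise is comparable to the spacing.

**Corollary 4.** *For square QAM, let $M\to\infty$, $\sqrt M(\mathbf H-I)\to\mathbf A\ne0$ and $\sqrt M\sigma_Z\to\sigma>0$. Then $I_{\rm LM}-I_{\rm GMI}$ has a positive limit.*

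*Proof:* Theorem 1 applies with $B=I$, $\delta=1$ and $v=\mathbf Ax$, so the limit exists. Suppose that it is zero, and let $s$ minimize $g(\cdot,0)$. Then $w=0$ minimizes $g(s,\cdot)$. Hence the continuous field $u(x)=\nabla_bF_1(x,s,\mathbf Ax)$ is orthogonal to all gradients.

Test this against $w=\varphi(x_2)[1-(\frac12-x_1)/r]_+$ with smooth $\varphi$, and let $r\to0$. It follows that $u_1=0$ on the side $x_1=\frac12$. Likewise, $u_2=0$ on the side $x_2=\frac12$. Since $B=I$, the function $F_1$ is a sum of even, strictly convex functions of $b_1$ and $b_2$. Thus $(\mathbf Ax)_i=0$ on the side $x_i=\frac12$ for $i=1,2$. This forces $\mathbf A=0$, a contradiction. ∎

## VII. Conclusion

We derived a continuum limit for the LM rate and the GMI of shaped lattice constellations. The two limits differ only in that the LM rate may subtract a gradient from the distortion. Under a phase offset, this leads to the torsional rigidity for dense constellations and to a Cheeger constant for the onset of rate loss. In both regimes, with negligible noise, a region that is best for the GMI is worst for the LM rate among simply connected regions.

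The results concern these two rates for a prescribed shaping law and do not determine the mismatch capacity. The size of the $o(1)$ terms and the behavior exactly at the thresholds of Theorem 3 remain open.

## Appendix: Proofs

### A. Proof of Lemma 1

Put $z=B^{-1}(b+\sigma G)$. Completing the square gives

$$
F_\delta=s\,(b^\top B^{-1}b+\sigma^2\operatorname{tr}B^{-1})+\mathbb E\log\Theta_\delta(z),\qquad
\Theta_\delta(z)=\int e^{-s(\xi-z)^\top B(\xi-z)}m_\delta(d\xi).
$$

Part (a) is the Gaussian integral. For $\delta>0$, Poisson summation gives

$$
\Big|\frac{\Theta_\delta(z)}{\Theta_0}-1\Big|\le\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-\pi^2k^\top B^{-1}k/(s\delta^2)},
$$

which proves (b).

For $\delta\le\delta_0$, the $m_\delta$-mass of every ball of radius $1+\sqrt d\,\delta_0$ lies between two positive constants. Hence $\Theta_\delta$ is bounded above and away from zero, and the Gibbs law has a bounded second moment about $z$. This proves (c).

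Differentiation gives $\nabla_bF_\delta=2s\,\mathbb E\xi$ and $\nabla_b^2F_\delta=4s^2\,\mathbb E\operatorname{Cov}(\xi\mid G)$. For $\delta=0$, the covariance is $B^{-1}/(2s)$. For $\delta>0$, it is positive definite, continuous in $(B,z)$ and periodic in $z$. Compactness proves (d). ∎

### B. Proof of Lemma 2

For $j\in\mathcal V$, the definition of $S_\delta$ gives

$$
\rho\,F_\delta(x,s,v-\nabla w)\ge\rho\,S_\delta(x,s,j/\rho)+2s\,j\cdot(v-\nabla w).
$$

Integrating shows that $g(s)\ge A_\delta(s,j)$.

By Lemma 1, $g(s,w)$ is a continuous, strongly convex function of $\nabla w$ on a closed subspace of $L^2$. It therefore has a minimizer $w$. Put

$$
u=\frac1{2s}\nabla_bF_\delta(x,s,v-\nabla w)\in L^2 .
$$

The first-order condition says that $\rho u$ is orthogonal to all gradients, so $\rho u\in\overline{\mathcal V}$ by (3). For $j=\rho u$, the pointwise inequality above is an equality. Thus $A_\delta(s,\rho u)=g(s)$.

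Finally, $S_\delta$ is continuous, and $|S_\delta(x,s,u)|\le C(1+\|u\|^2)$ by Lemma 1(a,c). Hence $A_\delta(s,\cdot)$ is continuous on $L^2$. Approximating $\rho u$ by elements of $\mathcal V$ completes the proof. ∎

### C. Proof of Lemma 3

Take $w\in C_c^\infty(\mathbb R^d)$ and $\alpha=-2sw/\varepsilon_n$. Uniformly in $x$ and $\xi$,

$$
\alpha(x+\varepsilon_n\xi)-\alpha(x)=-2s\,\xi\cdot\nabla w(x)+O(\varepsilon_n\|\xi\|^2).
$$

Extend the sum in (5) to all of $\delta_n\mathbb Z^d$, which can only increase it. Let $f_n(x,\gamma)$ be the resulting logarithm when $(X,G)=(x,\gamma)$.

For large $n$, the exponent is at most $C(1+\|\gamma\|^2)-c\|\xi\|^2$. On a fixed ball of values of $\xi$, it is at least $-C(1+\|\gamma\|)$. Therefore

$$
|f_n(x,\gamma)|\le C(1+\|\gamma\|^2).\tag{13}
$$

If $x_n\to x$ in $\overline\Omega$, the exponents converge locally uniformly in $\xi$. Moreover, $m_{\delta_n}\to m_\delta$ against continuous functions of compact support. The Gaussian tail bound and (13) then give

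$$
\mathbb Ef_n(x_n,G)\to F_\delta(x,s,v(x)-\nabla w(x)).
$$

The convergence is thus uniform on $\overline\Omega$. Since $P_n\to\rho\,dx$ weakly, $\limsup g_n(s)\le g(s,w)$. The first claim follows because such $w$ are dense in $H^1(\Omega)$.

For the second claim, take $\alpha=\log\rho$, which is bounded and uniformly continuous, and do not extend the sum. The same reasoning gives $\mathbb Ef_n(x,G)-F_\delta(x,s,v(x))\to0$ uniformly over constellation points in any compact subset of $\Omega$.

To control the remaining points, we check that (13) still holds. The upper bound is unchanged. Since $\Omega$ is Lipschitz, its intersection with any small ball of radius $r$ centered in $\Omega$ contains a ball of radius $cr$. So for a sufficiently large fixed $R$ and all large $n$, the set $\{\xi:\|\xi\|\le R,\ x+\varepsilon_n\xi\in\Omega\}$ has $m_{\delta_n}$-mass at least one. This gives the lower bound. The points outside a large compact subset of $\Omega$ have arbitrarily small probability, so $g_n(s,\log\rho)\to g(s,0)$. ∎

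### D. Proof of Lemma 4

Write $\Delta'=\Delta_n'$ and $j=\rho\sum_kkp_k$. The chain sends mass $\hat P_n(x)p_k(x)$ from $x$ to $x+\Delta'k$. It preserves $\hat P_n$ if and only if the net outflow at every site is zero.

To compute the net outflows, replace each jump by a coordinatewise monotone nearest neighbor path whose shape depends only on $k$. This changes no net outflow. A given edge $(x,x+\Delta'e_i)$ is used by exactly $|k_i|$ translates of the path for $k$. They cross it in the direction $\operatorname{sign}(k_i)$ and start within $O(\Delta')$ of $x$. By uniform continuity, the signed mass on this edge is

$$
\varphi_i(x)=(\Delta')^d\big(j_i(x)+o(1)\big),
$$

uniformly in $x$.

Consider the cubes of side $\Delta'$ centered at the sites. Let $\varphi_i^*(x)$ be $\Delta'$ times the flux of $j$ from the cube of $x$ to the cube of $x+\Delta'e_i$. By the divergence theorem, the edge flow $\varphi^*$ has zero net outflow everywhere. It also satisfies $\varphi_i^*(x)=(\Delta')^d(j_i(x)+o(1))$ uniformly.

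On each edge, add to the original chain a jump carrying mass $|\varphi_i^*-\varphi_i|$, in the direction given by the sign of $\varphi_i^*-\varphi_i$. All net outflows now vanish. The added jumps lie within $O(\Delta')$ of the supports of the $p_k$, where $\hat P_n\ge c(\Delta')^d$. Their probabilities therefore tend to zero uniformly. For large $n$, they can be taken from the holding probability, because $\sup\sum_kp_k<1$. ∎

### E. Proof of Lemma 5

Let $X'$ be jointly distributed with $(X,G)$ and have law $P_n$. Put $\xi=(X'-X)/\varepsilon_n$. Apply (11) conditionally on $(X,G)$. Since $\mathbb E\alpha(X')=\mathbb E\alpha(X)$ for every $\alpha$,

$$
g_n(s)\ge H(X'\mid X,G)+d\log\delta_n+s\,\mathbb E\big[2\xi\cdot(v_n(X)+\sigma_nG)-Q_n(X,\xi)\big].\tag{14}
$$

We construct a suitable $X'$ in three steps.

*Step 1: Blocks.* If $\delta>0$, put $\delta'=\delta$ and $N_n=1$. If $\delta=0$, fix $\delta'\in(0,1]$ and put $N_n=\lceil\delta'/\delta_n\rceil$. Partition the lattice into cubical blocks of $N_n^d$ points. Their centers form a lattice of spacing $\Delta_n'=N_n\Delta_n$, and $\Delta_n'/\varepsilon_n\to\delta'$.

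Let $\hat X$ be the center of the block containing $X$. Its law $\hat P_n$ satisfies the hypothesis of Lemma 4. The piecewise constant densities $\hat P_n/(\Delta'_n)^d$ are uniformly bounded, are supported in a fixed bounded set, and converge almost everywhere to $\rho\mathbf 1_\Omega$. Hence $H(\hat X)+d\log\Delta_n'\to h(\rho)$, and so

$$
H(X\mid\hat X)+d\log\delta_n\to d\log\delta'.\tag{15}
$$

*Step 2: A jump law with finite range.* For a conditional law $p(k\mid x,\gamma)$ on $\mathbb Z^d$, define

$$
\mathcal W(p)=d\log\delta'+\int_\Omega\rho\;\mathbb E\Big[H\big(p(\cdot\mid x,G)\big)+s\big(2\delta'k\cdot(v+\sigma G)-\delta'^2k^\top Bk\big)\Big]dx,
$$

where $k\sim p(\cdot\mid x,G)$. Put $u=j/\rho$. Let $q$ be the law of $k=\xi/\delta'$ under the Gibbs law with spacing $\delta'$ and parameter $b(x,u(x))$. Then $\delta'\mathbb E_qk=u(x)$, and substituting the formula for $\log q$ gives

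$$
\mathcal W(q)=A_{\delta'}(s,j).
$$

Choose $t\in(0,1)$, $R>1$ and $\chi\in C_c(\Omega;[0,1])$ with $\chi=1$ on the support of $j$. Assign probability $(1-t)\chi(x)q(k\mid x,\gamma)$ to each $k$ with $0<\|k\|\le R$.

The mean of this jump, averaged over $G$, differs from $(1-t)u/\delta'$ by a continuous field supported in $\operatorname{supp}\chi$. By Lemma 1(c), this field is uniformly $O(1/R)$. Cancel it by adding probabilities of size $O(1/R)$ at $k=\pm e_i$, continuous in $x$ and independent of $\gamma$. Put the remaining mass at $k=0$; it is at least $t/2$ for large $R$. Call the resulting law $p$, and let it be concentrated at $k=0$ for $x\notin\Omega$.

The functions $p_k(x)=\mathbb E\,p(k\mid x,G)$ satisfy the hypotheses of Lemma 4, because $\rho\sum_kkp_k=(1-t)j/\delta'$.

Now let $R\to\infty$, and then $\chi\uparrow1$ and $t\downarrow0$. We have $p\to q$ pointwise, and $p\le q$ for $\|k\|>1$. The moments appearing in $\mathcal W$ converge by dominated convergence, and Fatou's lemma applies to the entropy. Therefore

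$$
\liminf\mathcal W(p)\ge A_{\delta'}(s,j),\qquad \limsup\int_\Omega\rho\,\mathbb E_p\|\delta'k\|\,dx\le C.\tag{16}
$$

When $\delta=0$, the constant $C$ does not depend on $\delta'\in(0,1]$. Indeed, Lemma 1(a,c) bounds $b(x,u(x))$ uniformly, and Lemma 1(c) then bounds the second moment.

*Step 3: The coupling.* Fix $p$. Given $(X,G)$, draw $k$ from $p(\cdot\mid\hat X,G)$, modified by the increments of Lemma 4. These increments are taken from the mass at $k=0$. Then draw $X'$ from $P_n$ conditioned on the block with center $\hat X+\Delta_n'k$.

The new center has law $\hat P_n$. Hence $X'\sim P_n$ exactly, and

$$
H(X'\mid X,G)=H(k\mid\hat X,G)+H(X\mid\hat X).
$$

The variable $k$ ranges over a fixed finite set, so the increments change its entropy and moments by $o(1)$. The variable $\xi$ is bounded, so $Q_n(X,\xi)-\xi^\top B(X)\xi\to0$ uniformly.

If $\delta>0$, then $\xi=\delta_nk$. By (14) and (15), $\liminf_ng_n(s)\ge\mathcal W(p)$, and (16) proves the lemma.

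If $\delta=0$, then $\|\xi-(\Delta'_n/\varepsilon_n)k\|\le\sqrt d\,\Delta_n'/\varepsilon_n$. In this case (14) and (15) give

$$
\liminf_ng_n(s)\ge\mathcal W(p)-C\delta'\Big(1+\int_\Omega\rho\,\mathbb E_p\|\delta'k\|\,dx\Big).
$$

By (16), $\liminf_ng_n(s)\ge A_{\delta'}(s,j)-C\delta'$. Finally, Lemma 1(b) shows that $A_{\delta'}(s,j)\to A_0(s,j)$ as $\delta'\to0$. ∎
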